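# The Iterative Convex Minorant Algorithm for Panel Count Data with Separated Visits: Convergence at a Rate Free of the Sample Size

Claude

*Autonomous unpublished manuscript*

## Summary

The nonparametric maximum likelihood estimator of the mean function with panel count data is regarded as expensive to compute, and this has been a main argument for replacing it by splines. We consider $n$ independent subjects with a bounded number of separated random visits, under regularity conditions that do not require a Poisson process. With probability tending to one, the log likelihood falls away quadratically from its maximum over bounded monotone functions, with a constant free of $n$. This holds although its Hessian can have a null space of dimension proportional to $n$. Consequently a damped iterative convex minorant algorithm, started at the pseudolikelihood estimator, converges geometrically at a rate free of $n$. It finds the estimator to accuracy $\varepsilon$ in $O_p\{n\log(n/\varepsilon)\}$ arithmetic operations. For a strictly increasing mean function, the local convergence factor of the undamped algorithm tends in probability to an explicit constant below one. Parallel results hold for interval-censored data.

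*Some key words:* Computational complexity; Counting process; Interval censoring; Isotonic regression; Leave-one-out; Maximum likelihood estimator; Quadratic growth.

## 1 Introduction

This article is about the cost of maximising the nonparametric likelihood for panel count data. Such data arise when each subject in a study of recurrent events is seen at a few visits, and only the numbers of events between visits are recorded.

Two nonparametric estimators of the mean function are standard. The pseudolikelihood estimator of Sun & Kalbfleisch (1995) is a single isotonic regression. The maximum likelihood estimator of Wellner & Zhang (2000) exploits the dependence among a subject's counts, but must be found iteratively. Lu, Zhang & Huang (2007) proposed monotone splines on two grounds: a faster statistical rate for smooth mean functions, and lighter computation. They pointed out that the maximum likelihood estimator is itself a spline with a knot at every visit, and their timings showed it falling further behind as the sample grew. Their comparison leaves open whether this estimator is essentially harder to compute than an isotonic regression.

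The usual method is the iterative convex minorant algorithm (Groeneboom & Wellner, 1992). Its convergence for a fixed dataset was studied by Aragón & Eberly (1992), and was proved, with a line search, by Jongbloed (1998); Wellner & Zhan (1997) treated a hybrid with the EM algorithm. The evidence on its speed is numerical; see Zhang & Jamshidian (2004), Yu (2010) and Groeneboom (2014). We know of no published bound showing that its rate survives as $n$ grows.

General optimisation theory does not supply such a bound. The error bounds of Luo & Tseng (1993) have data-dependent constants. Restricted strong convexity (Agarwal et al., 2012) gives geometric convergence only down to a statistical tolerance. The problem is also dual to a convex-cost network flow (Ahuja et al., 2003), a class for which Chen et al. (2022) obtained running times of the form $n^{1+o(1)}$ by quite different and far more elaborate methods.

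The obstacle is that the likelihood is very far from being strictly concave. When visit times are continuously distributed, every subject with no event before the first visit and some event afterwards contributes a null vector to the Hessian. We show that monotonicity and randomness together remove the difficulty. The estimator can be moved cheaply only near visits where a Lagrange multiplier is small. There are about $n^{1/3}$ such visits, and they behave almost as if they were independent of any given subject. Hence no subject has two consecutive visits near them, and no null vector can be followed cheaply. Under the conditions of §3, which include separated visits, $O_p(\log n)$ isotonic regressions then give the estimator to any polynomial accuracy. This is the order of the cost of sorting the visit times.

Several tools are borrowed. The passage from quadratic growth to geometric convergence is standard (Necoara et al., 2019). We use leave-one-out arguments in the spirit of El Karoui et al. (2013), the truncated test functions of Boccardo & Gallouët (1989), and a first-passage argument like that of Denisov et al. (2018). The order $n^{1/3}$ is familiar as the number of jumps of an isotonic regression (Meyer & Woodroofe, 2000).

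Section 2 describes the estimator and the algorithm, and §3 states the main theorems. Section 4 derives the total cost and treats interval censoring. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 The Estimator and the Algorithm

Let $\mathbb N$ be a counting process with mean function $\Lambda_0$. It is observed at times $T_1<\dots<T_K\le\tau$, where $(K,T)$ is independent of $\mathbb N$, and we put $T_0=0$. The data come from $n$ independent copies.

Index all visits in the sample by $v$. Let $t_v$ be the time of visit $v$, and let $t_v^-$ be the time of the same subject's previous visit, or $0$ for a first visit. Let $N_v$ be the subject's count in the interval $(t_v^-,t_v]$, and call $v$ an *event visit* if $N_v\ge1$. Write $\Delta_vx=x(t_v)-x(t_v^-)$. The Poisson working log likelihood is
$$
l_n(x)=\sum_v(N_v\log\Delta_vx-\Delta_vx),\qquad x\in\mathcal F, \tag{1}
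$$
where $\mathcal F$ is the class of nondecreasing right-continuous functions on $[0,\tau]$ with $x(0)=0$. We take $0\log0=0/0=0$.

Let $s_1<\dots<s_m$ be the nonzero endpoints of the intervals that contain events. Let $\mathcal C\subset\mathcal F$ be the cone of step functions that jump only at these points. Replacing $x\in\mathcal F$ by the member of $\mathcal C$ with the same values at the $s_j$ cannot decrease (1). The estimator $\hat\Lambda$ is a maximiser over $\mathcal C$, and hence over $\mathcal F$.

For $l_n(x)>-\infty$ and $h(0)=0$, define
$$
\dot l_n(x;h)=\sum_v\Big(\frac{N_v}{\Delta_vx}-1\Big)\Delta_vh,\qquad
\|h\|_x^2=\sum_v\frac{N_v}{(\Delta_vx)^2}\{h(t_v)^2+h(t_v^-)^2\}.
$$
The second expression is the quadratic form of the diagonal of the negative Hessian. Its inner product is written $\langle\cdot,\cdot\rangle_x$. The iterative convex minorant map is
$$
A(x)=\mathop{\rm arg\,max}_{y\in\mathcal C}\big\{\dot l_n(x;y-x)-\tfrac12\|y-x\|_x^2\big\}. \tag{2}
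$$
This is a weighted isotonic regression truncated at zero. For bounded $K$ it costs $O(n)$ operations once the times are sorted.

An iteration replaces $x$ by $x^+=x+\alpha\{A(x)-x\}$, with $0<\alpha\le1$. Let $t_*$ be the earliest time of a first visit that is an event visit, and fix $0<\theta\le1/6$. We call the step *admissible* if
$$
l_n(x^+)\ge l_n(x)+\theta\,\dot l_n\{x;A(x)-x\},\qquad x^+(t_*)\ge\theta x(t_*). \tag{3}
$$
The first inequality is a sufficient-increase rule, and the second is a safeguard near zero. The step $\alpha=1/3$ is always admissible, as shown in the proof of Theorem 2. One may therefore use it throughout, or try $\alpha=1$ first and fall back on it. The *undamped* algorithm always takes $\alpha=1$.

## 3 Asymptotic Results

Define the measures of visits and of pairs of consecutive visits by
$$
\mu(B)=E\sum_{j=1}^K1(T_j\in B),\qquad \nu(B)=E\sum_{j=2}^K1\{(T_{j-1},T_j)\in B\}.
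$$
Let $d$ be the $L_2(\mu)$ distance. Put $D_j=\Lambda_0(T_j)-\Lambda_0(T_{j-1})$, $R_j=\{\mathbb N(T_j)-\mathbb N(T_{j-1})\}/D_j$ and $R_{K+1}=1$. Statements below about the visits hold almost surely, for $j=1,\dots,K$, and all constants are positive.

*Condition 1.* We have $1\le K\le M_0$ and $T_j-T_{j-1}\ge\gamma$.

*Condition 2.* The support of $\mu$ is an interval $[\sigma,\tau]$ with $\sigma<\tau$, the measure $\mu$ has at most finitely many atoms, and $\nu\le C_0\,\mu\times\mu$.

*Condition 3.* The function $\Lambda_0$ is continuous on $[\sigma,\tau]$, and $D_j\ge c_0$.

*Condition 4.* For some $c>0$, $E\exp\{c\,\mathbb N(\tau)\}<\infty$.

*Condition 5.* We have $\mathrm{var}(R_j-R_{j+1}\mid K,T)\ge c_0$.

Conditions 1, 3 and 4 follow from those that Lu et al. (2007) impose for their likelihood estimator. Conditions 2 and 5 are additional, and say that the visits and the counts are random enough. Condition 2 holds if $\mu$ has a Lebesgue density bounded away from zero on $[\sigma,\tau]$ and $\nu$ has a bounded one. Condition 5 holds for Poisson, mixed Poisson and Cox processes, since conditioning on the intensity bounds the variance below by $1/D_j$.

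Let
$$
|h|_n^2=\sum_vN_v\{h(t_v)^2+h(t_v^-)^2\},
$$
which is at least $\sum_jh(s_j)^2$.

**Theorem 1** (*Quadratic growth*). *Under Conditions 1–5, $\hat\Lambda(\tau)=O_p(1)$, and there are constants $c,C>0$ such that the following hold with probability tending to one. The estimator has at most $n^{1/3}(\log n)^C$ jumps, and*
$$
l_n(\hat\Lambda)-l_n(x)\ \ge\ \frac{c\,|x-\hat\Lambda|_n^2}{\max\{1,x(\tau),\hat\Lambda(\tau)\}^2}\qquad\text{for all }x\in\mathcal F. \tag{4}
$$

Inequality (4) has no remainder term, so it applies however close $x$ is to $\hat\Lambda$. In particular, the maximiser in $\mathcal C$ is unique on this event.

**Theorem 2** (*Geometric convergence*). *Assume Conditions 1–5. Let the starting value $x_0\in\mathcal C$ satisfy*
$$
d(x_0,\Lambda_0)=o_p(1),\qquad x_0(\tau)+1/x_0(t_*)=O_p(1). \tag{5}
$$
*For each $\eta>0$ there is $\kappa>0$, not depending on $n$, with the following property. For all large $n$, with probability at least $1-\eta$, every sequence $x_0,x_1,\dots$ generated by admissible steps satisfies, for all $k\ge0$,*
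$$
l_n(\hat\Lambda)-l_n(x_{k+1})\le(1-\kappa)\{l_n(\hat\Lambda)-l_n(x_k)\},\qquad
\sup_t|x_k(t)-\hat\Lambda(t)|^2\le n(1-\kappa)^k .
$$

The eventual rate of the undamped algorithm can be identified exactly. Let $\rho_n$ be the supremum of $\limsup_k|x_k-\hat\Lambda|_n^{1/k}$ over all undamped sequences that converge to $\hat\Lambda$. Define
$$
\rho=\sup_h\frac{2E\sum_{j=1}^Kh(T_{j-1})h(T_j)/D_j}{E\sum_{j=1}^K\{h(T_{j-1})^2+h(T_j)^2\}/D_j}, \tag{6}
$$
where $h$ ranges over the nonzero elements of $L_2(\mu)$, with $h(0)=0$.

**Theorem 3** (*Limiting convergence factor*). *Assume Conditions 1–5, and let $\Lambda_0$ be strictly increasing on $[\sigma,\tau]$. With probability tending to one, the undamped algorithm converges to $\hat\Lambda$ from every point of a data-dependent neighbourhood of $\hat\Lambda$ in $\mathcal C$. Moreover, $\rho_n\to\rho$ in probability, and*
$$
\frac{c_0}{2M_0\Lambda_0(\tau)}\ \le\ 1-\rho\ \le\ \frac{E\Lambda_0(T_K)}{E\sum_{j=1}^K\Lambda_0(T_j)^2/D_j}. \tag{7}
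$$

The limit depends on the counting process only through its mean, and it is zero if $K=1$. If subjects have about $M_0$ visits, with increments $D_j$ of order $\Lambda_0(\tau)/M_0$, both bounds in (7) are of order $M_0^{-2}$. What slows the algorithm is therefore the number of visits per subject, and not the number of subjects.

## 4 Applications

### 4.1 The total cost

The pseudolikelihood estimator is the isotonic regression of the cumulative counts on the visit times. Let $x_0$ be the member of $\mathcal C$ that agrees with it at the $s_j$.

**Corollary 1.** *Under Conditions 1–5, this $x_0$ satisfies (5). With $\alpha=1/3$, the algorithm attains $\sup_t|x_k(t)-\hat\Lambda(t)|\le\varepsilon$ in $O_p\{n\log(n/\varepsilon)\}$ arithmetic operations, uniformly in $0<\varepsilon<1$, including the sorting and the starting value. If $k_n/\log\log n\to\infty$, then $d(x_{k_n},\hat\Lambda)=o_p(n^{-1/3})$.*

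Any estimator that reads all the data costs at least order $n$. Under these conditions and at polynomial accuracy, a spline can thus save at most a logarithmic factor.

### 4.2 Interval-censored data

Suppose a failure time with continuous distribution function $\Lambda_0$ is inspected at times satisfying Conditions 1–3, and that $\Lambda_0(\tau)<1$. Give every subject a closing visit at $\tau^+=\tau+\gamma$ with cumulative count one, and set $\Lambda_0(\tau^+)=1$. On the set $\{x:x(\tau^+)=1\}$, expression (1) is the usual interval-censoring log likelihood up to a constant. The classical algorithm is (2) restricted to this set.

Let $t^*$ be the latest final inspection of a subject who has not failed by that inspection. Impose on $1-x(t^*)$ the requirements that (3) and (5) impose on $x(t_*)$.

**Corollary 2.** *In this setting, Theorems 1 and 2 and Corollary 1 hold for the interval-censoring estimator. If $\Lambda_0$ is strictly increasing on $[\sigma,\tau]$, the local convergence in Theorem 3 also holds, and $\rho_n\to\rho<1$ in probability. Here the sums in (6) include the closing visit, and $h(\tau^+)=0$.*

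## 5 Discussion

Of the two advantages that Lu et al. (2007) claim for splines, the statistical one is untouched by these results. The computational one is asymptotically small when visits are separated. The maximum likelihood estimator selects at most about $n^{1/3}$ knots, the order that those authors choose by hand, and a logarithmic number of isotonic regressions computes it.

The theorems are asymptotic, assume exact arithmetic, and make no attempt at good constants. We report no timings. Theorem 2 needs a consistent start. Separation is used throughout, so the unseparated design in the simulations of Lu et al. (2007) is not covered. Short intervals containing events produce very large diagonal weights, and the rate may then depend on $n$. That case remains open, as does the joint maximisation in the proportional mean model.

## Appendix

*Notation and preliminary bounds.* Constants $c,C$ depend only on the underlying distribution and may change from line to line. Put $L=\lceil(\log n)^2\rceil$. An event holds *with overwhelming probability*, abbreviated w.o.p., if it fails with probability $O(n^{-a})$ for every $a$. Write $V(h)$ for total variation, and
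$$
G(x)=l_n(\hat\Lambda)-l_n(x),\qquad \mathcal E(h)=\sum_vN_v(\Delta_vh)^2 .
$$

Let $v^+$ be the next visit of the same subject. Put $g_v(x)=N_v/\Delta_vx-N_{v^+}/\Delta_{v^+}x$, where the second ratio is $1$ at a last visit. Then $\dot l_n(x;h)=\sum_vg_v(x)h(t_v)$. The Lagrange multiplier is
$$
W(t)=-\sum_{t_v\ge t}g_v(\hat\Lambda)=\sum_{v:\,t_v^-<t\le t_v}\Big(1-\frac{N_v}{\Delta_v\hat\Lambda}\Big),
$$
so that $\dot l_n(\hat\Lambda;h)=-\int W\,dh$. By optimality, $W\ge0$, and $W=0$ at the jumps of $\hat\Lambda$. With $B=\max\{1,x(\tau),\hat\Lambda(\tau)\}$, Taylor's formula gives
$$
G(x)\ge\frac{\mathcal E(x-\hat\Lambda)}{2B^2}+\int W\,dx. \tag{A1}
$$

Partition $[\sigma,\tau]$ into finitely many *strips*. Each is either an atom of $\mu$ or an atomless interval of positive length less than $\gamma$. A subject has at most one visit in a strip, and any previous visit lies in an earlier strip. Divide each atomless strip into intervals $I$ with $L^2\le n\mu(I)\le2L^2$, called *ordinary cells*. Each atom is also a cell. Put $n_I=n\mu(I)$ and
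$$
\|h\|_*^2=\sum_In_I\sup_Ih^2 .
$$

Let $\xi_v=g_v(\Lambda_0)$. Given all the visit times, the $\xi_v$ in a strip are independent, centred and uniformly subexponential, with variances at least $c_0$. Each visit is an event visit with conditional probability at least $c_0^2/E\mathbb N(\tau)^2$. Bernstein's inequality and a union bound show that the following hold w.o.p., for a constant $c_1>0$.

(a) Every subject has $\mathbb N(\tau)\le L$.

(b) Each cell $I$ has at most $2n_I$ visits and at least $c_1n_I$ event visits. The sum of $\mathbb N(\tau)$ over the subjects seen in $I$ is at most $Cn_I$.

(c) The sum of $\xi_v$ over any $k$ successive visits in a strip has modulus at most $Lk^{1/2}$. Here visits are ordered by time, with ties broken by subject number.

By (b), $\sum_vh(t_v)^2\le2\|h\|_*^2$ and
$$
n\int h^2d\mu\le\|h\|_*^2\le C\min\Big\{n\int h^2d\mu,\sum_{N_v\ge1}h(t_v)^2\Big\}+CL^2V(h)^2. \tag{A2}
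$$

Next split the visits into $O(n^{1/3})$ runs, each inside a strip and of length at most $n^{2/3}$. In each run, sum by parts about a visit at which $|h|$ is least. Then (c) and the Cauchy–Schwarz inequality give
$$
\Big|\sum_v\xi_vh(t_v)\Big|\le CL\Big[n^{1/6}\Big\{\sum_vh(t_v)^2\Big\}^{1/2}+n^{1/3}V(h)\Big]. \tag{A3}
$$

**Lemma A1.** *Suppose (b) holds. Let $\mathcal G$ be a family of cells such that each $I\in\mathcal G$ has at least $c_1n_I/2$ event visits $v$ for which $t_v^-$ is zero or lies in a cell of $\mathcal G$. Then, if $h(0)=0$,*
$$
\sum_{I\in\mathcal G}n_I\sup_Ih^2\le C\mathcal E(h)+CL^2\sum_{I\in\mathcal G}(\mathrm{osc}_Ih)^2,
$$
*where $\mathrm{osc}_Ih=\sup_Ih-\inf_Ih$. In particular, taking all cells,*
$$
\|h\|_*^2\le C\mathcal E(h)+CL^2V(h)\sup|h|. \tag{A4}
$$

*Proof.* For each of the stated visits in $I$, $\sup_I|h|\le|\Delta_vh|+|h(t_v^-)|+\mathrm{osc}_Ih$. Square, and sum over these visits and over the cells of $\mathcal G$ in the $k$th strip. Let $S_k$ be the contribution of that strip to the left-hand side. Atoms have zero oscillation, so (b) gives
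$$
S_k\le C\mathcal E(h)+C\sum_{j<k}S_j+CL^2\sum_{I\in\mathcal G}(\mathrm{osc}_Ih)^2 .
$$
The number of strips is fixed, and induction on $k$ finishes the proof. ∎

Let $\bar N$ be the maximum over $t$ of the average of $\mathbb N(\tau)$ among subjects whose last visit is at or after $t$. Given the times, it is bounded by the largest running mean of an independent and identically distributed sequence. Hence $\bar N=O_p(1)$, and $\bar N\le L$ under (a).

**Lemma A2.** *W.o.p., $\hat\Lambda(\tau)\le C+\bar N$ and $\|\hat\Lambda-\Lambda_0\|_*^2\le L^Cn^{1/3}$.*

*Proof.* The equation $\dot l_n(\hat\Lambda;\hat\Lambda)=0$ says that the sum of $\hat\Lambda$ over last visits equals $\sum_vN_v\le Cn$. At least $cn$ last visits exceed $\tau-\gamma$, so $\hat\Lambda(\tau-\gamma)\le C$. Let $s$ be the last jump of $\hat\Lambda$. Every interval containing $s$ has $\Delta_v\hat\Lambda\ge\hat\Lambda(\tau)-C$. The equation $W(s)=0$ now gives the first claim.

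Put $h=\hat\Lambda-\Lambda_0$. Since $\dot l_n(\hat\Lambda;h)\ge0$,
$$
\sum_v\frac{N_v(\Delta_vh)^2}{\Delta_v\hat\Lambda\,\Delta_v\Lambda_0}=\dot l_n(\Lambda_0;h)-\dot l_n(\hat\Lambda;h)\le\sum_v\xi_vh(t_v).
$$
By the first claim, (A3) and (A4), $\|h\|_*^2\le L^C(n^{1/6}\|h\|_*+n^{1/3})$. This proves the second claim. ∎

The next lemma controls the two ends of the time range, where the estimator need not be consistent.

**Lemma A3.** *There are a constant $\delta>0$ and random variables $b_n=O_p(1)$ such that, w.o.p., $b_n\le CL$ and the following hold for all $x\in\mathcal C$ with $d(x,\Lambda_0)\le\delta$ and $x(t_*)>0$.*

(i) *Except at first visits, $\Delta_vx\ge0.92\,\Delta_v\Lambda_0$. In particular, $y=A(x)$ is defined.*

(ii) *If $b\ge b_n$ and $x(\tau)\le b$, then $y(\tau)\le b$.*

(iii) *If $x(t_*)\le1/b_n$ and $\|y-x\|_x^2\le\delta n$, then $y(t_*)>x(t_*)$.*

*Proof.* Let $\gamma'=\min\{\gamma,(\tau-\sigma)/2\}$. The function $x$ is monotone, $\Lambda_0$ is uniformly continuous, and $\mu$ has full support. For small $\delta$ it follows that
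$$
x\le\Lambda_0+c_0/25\ \text{ on }[\sigma,\tau-\gamma'/2],\qquad x\ge\Lambda_0-c_0/25\ \text{ on }[\sigma+\gamma'/2,\tau]. \tag{A5}
$$
This gives (i).

Order the subjects by their first visits, and let $-U$ be the least partial sum, including the empty sum, of their values of $1.5R_1-1.1R_2$. Given the times, these values are independent and uniformly subexponential with mean $0.4$. An exponential supermartingale gives $\mathrm{pr}(U>u)\le e^{-cu}$. Take $b_n=C(1+\bar N+U)$ with $C$ large.

For (ii), suppose $y(\tau)>b$, and let $s$ be the last jump of $y$. Optimality in (2) gives $\dot l_n(x;1_{[s,\tau]})=\langle y-x,1_{[s,\tau]}\rangle_x$. Hence, with sums over the intervals containing $s$,
$$
\sum1\le\sum N_v\Big\{\frac1{\Delta_vx}-\frac{b-x(t_v)}{(\Delta_vx)^2}\Big\}.
$$
The bracket is nonpositive if $x(t_v)\le b/2$. Otherwise (A5) gives $\Delta_vx\ge b/4$, and the bracket is at most $4/b$. Thus $1\le4\bar N/b$, a contradiction.

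For (iii), put $a=x(t_*)\le c_0/4$, and suppose $y(t_*)\le a$. Let $J=\{t\ge t_*:y(t)=y(t_*)\}$. W.o.p., $t_*<\sigma+\gamma'/2$, and $[\sigma+\gamma'/2,\sigma+\gamma')$ contains at least $cn$ event visits. All visits before $\sigma+\gamma'$ are first visits. If $J$ covered this interval, (A5) would give $\|y-x\|_x^2\ge cn$, which is excluded for small $\delta$. So $J\subset[\sigma,\sigma+\gamma')$.

Raising $y$ slightly on $J$ keeps it in $\mathcal C$. Using (i), we obtain
$$
0\ge\dot l_n(x;1_J)+\langle x-y,1_J\rangle_x\ge\sum_{t_v\in J}\Big\{N_v\frac{2x(t_v)-a}{x(t_v)^2}-1.1R_2\Big\},
$$
where $R_1,R_2$ refer to the subject of visit $v$. The function $(2u-a)/u^2$ decreases for $u\ge a$. By (A5), the first term in each bracket is therefore at least $1.5R_1$. For an event visit at $t_*$ it is at least $1.5R_1+1/a-1.5/c_0$. Subjects seen before $t_*$ have $R_1=0$, so adding their values of $1.5R_1-1.1R_2$ can only lower the sum. Hence $0\ge1/a-1.5/c_0-U$, contradicting $1/a\ge b_n$. ∎

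Since $A(\hat\Lambda)=\hat\Lambda$, Lemmas A2 and A3 show that, w.o.p.,
$$
(CL)^{-1}\le\Delta_v\hat\Lambda\le CL\qquad\text{at every event visit.} \tag{A6}
$$

**Lemma A4.** *Fix $a\ge1$ and put $\lambda=L^a$. There is $C=C(a)$ such that, w.o.p., at most $L^Cn^{1/3}$ visits in ordinary cells have $W(t_v)\le\lambda$. The same bound holds for the number of ordinary cells with $\inf_IW\le\lambda$.*

*Proof.* Condition on the times and fix an atomless strip. Number its visits, which almost surely have no ties, in time order. Then
$$
W(t_{v+1})-W(t_v)=\xi_v+e_v,\qquad e_v=g_v(\hat\Lambda)-g_v(\Lambda_0).
$$
By (A6) and Lemma A2, $\sum e_v^2\le L^Cn^{1/3}$ w.o.p.

Put $\beta=\lambda^{-3}$. Call a stretch $[p,q)$ of indices an *excursion* if, for all $p\le r\le q$,
$$
\sum_{p\le v<r}\xi_v\ge-\lambda-\beta(r-p)^{1/2},\qquad \sum_{r\le v<q}\xi_v\le\lambda+\beta(q-r)^{1/2}. \tag{A7}
$$
This event depends only on the $\xi_v$ in the stretch. Because $W\ge0$, it occurs whenever $W(t_p),W(t_q)\le\lambda$ and $\sum_{p\le v<q}e_v^2\le\beta^2$.

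We first bound a one-sided probability. Let $S_j=\xi_p+\dots+\xi_{p+j-1}$ and $X_j=S_j+\lambda+\beta j^{1/2}$. Let $\zeta$ be the first $j$ with $X_j<0$, and put $u_j=\mathrm{pr}(\zeta>j)$. Optional stopping gives
$$
EX_{j\wedge\zeta}\le\lambda+\beta\sum_{i=1}^ju_{i-1}i^{-1/2}.
$$
On $\{\zeta\le j\}$ we have $X_\zeta\ge-\max_v|\xi_v|$, and $E\max_v|\xi_v|\le C\log n$. On $\{\zeta>j\}$ we have $X_j\ge S_j^+$.

Both $S_j^+$ and $1(\zeta>j)$ are increasing functions of independent variables, so they are nonnegatively correlated (Harris, 1960). Also $ES_j^+\ge cj^{1/2}$, by Hölder's inequality and the bounds $ES_j^2\ge c_0j$ and $ES_j^4\le Cj^2$. Therefore
$$
cj^{1/2}u_j\le C\lambda+\beta\sum_{i=1}^ju_{i-1}i^{-1/2}.
$$
Thus $u^*=\max_j(j+1)^{1/2}u_j$ satisfies $u^*\le C\lambda+C\beta u^*\log n$. Since $\beta\log n\to0$, we get $u_j\le C\lambda j^{-1/2}$. The same holds with the signs and the order of the $\xi_v$ reversed.

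Now divide a stretch of length $k\ge3$ into thirds. Apply the one-sided bound to the first third and its reversal to the last. Given these two thirds, (A7) confines the sum over the middle third to an interval of length $2(\lambda+\beta k^{1/2})$. By the Berry–Esseen inequality, the stretch is an excursion with probability at most
$$
\pi_k=C\lambda^2k^{-1}(\lambda k^{-1/2}+\beta).
$$
For $k_0=\lceil\lambda^7\rceil$ and large $n$,
$$
\sum_{k_0\le k\le n}\pi_k\le C(\lambda^{-1/2}+\lambda^{-1}\log n)\le\tfrac12 .
$$
Disjoint stretches are independent. Hence the probability that there are $L$ abutting excursions, each of length at least $k_0$, is at most $n2^{-L}$.

List the visits with $W(t_v)\le\lambda$ and retain every $k_0$th. Successive retained visits bound stretches of length at least $k_0$. At most $H=\beta^{-2}\sum e_v^2$ of these fail to be excursions, and w.o.p. fewer than $L$ excursions occur in a row. The list therefore has at most $k_0\{(H+1)L+1\}\le L^Cn^{1/3}$ members.

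Finally, $W$ is constant on $(t_{v-1},t_v]$. If $\inf_IW\le\lambda$, then $I$ is the last cell of its strip, or a listed visit lies in $I$ or in the next cell. ∎

For a set $S$ of one or two subjects, let $\hat\Lambda^S$ and $W^S$ be computed without those subjects. Keeping the same cells, all the preceding w.o.p. statements hold simultaneously for these $O(n^2)$ reduced samples.

**Lemma A5.** *W.o.p., $\sup_t|W(t)-W^S(t)|\le L^C$ for every such $S$.*

*Proof.* Let a prime refer to the reduced sample. Put $h=\hat\Lambda-\hat\Lambda^S$, and let $h_a$ be $h$ truncated to $[-a,a]$, for $a>0$. The function $\hat\Lambda^S+h_a$ is the pointwise median of $\hat\Lambda^S-a$, $\hat\Lambda$ and $\hat\Lambda^S+a$, so it lies in $\mathcal F$. Likewise $\hat\Lambda-h_a\in\mathcal F$. Hence $\dot l_n'(\hat\Lambda^S;h_a)\le0\le\dot l_n(\hat\Lambda;h_a)$, and
$$
{\sum_v}'\frac{N_v\,\Delta_vh\,\Delta_vh_a}{\Delta_v\hat\Lambda\,\Delta_v\hat\Lambda^S}
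=\dot l_n'(\hat\Lambda^S;h_a)-\dot l_n'(\hat\Lambda;h_a)
\le\dot l_n(\hat\Lambda;h_a)-\dot l_n'(\hat\Lambda;h_a)\le L^Ca .
$$
The last difference has at most $2M_0$ terms, which we bounded by (a) and (A6).

Since $\Delta_vh\,\Delta_vh_a\ge(\Delta_vh_a)^2$, it follows that $\mathcal E'(h_a)\le L^Ca$. Also $V(h_a)\le CL$, so (A4) gives $\sum'h_a(t_v)^2\le L^Ca$ for every $a$. The $k$th largest of the $|h(t_v)|$ is therefore at most $L^C/k$. Summing, $\sum'|h(t_v)|\le L^C$.

By the formula for $W$, and (A6) for both samples, $|W-W^S|\le L^C\{1+\sum'|h(t_v)|\}$. ∎

Call an ordinary cell *bad* if $\inf_IW\le L^2$. All other cells, including the atoms, are *good*.

**Lemma A6.** *With probability tending to one:*

(i) *no interval $(t_v^-,t_v]$ has both endpoints in bad cells;*

(ii) *for each ordinary cell $I$, at most one subject has an interval with one endpoint in $I$ and the other in a bad cell.*

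*Proof.* Let $Z^S$ be the union of the ordinary cells with $\inf_IW^S\le L^a$, where $a$ is a large constant. By Lemmas A5 and A4, w.o.p. every $Z^S$ contains all the bad cells and has $\mu(Z^S)\le\omega=L^Cn^{-2/3}$. The set $Z^S$ is independent of the subjects in $S$.

Take $S$ to be a single subject. Given $Z^S$ with $\mu(Z^S)\le\omega$, Condition 2 shows that this subject has consecutive visits in $Z^S$ with probability at most $C_0\omega^2$. Summing over subjects, (i) fails with probability at most $C_0n\omega^2+o(1)=o(1)$.

Now take $S$ to be a pair. The corresponding probability that both members have an interval joining $I$ to $Z^S$ is at most $\{2C_0\mu(I)\omega\}^2$. The sum over pairs and ordinary cells is at most $CnL^2\omega^2=o(1)$, which proves (ii). ∎

*Proof of Theorem 1.* Lemma A2 bounds $\hat\Lambda(\tau)$. Lemma A4 bounds the number of jumps, since $W$ vanishes at each of them and there are finitely many atoms.

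The family of good cells satisfies the hypothesis of Lemma A1. For ordinary cells this follows from (b) and Lemma A6(ii). For atoms it follows because the bad cells contain only $o(n)$ visits.

Put $h=x-\hat\Lambda$. On a good ordinary cell $W>L^2$, so $\hat\Lambda$ is constant there and
$$
L^2(\mathrm{osc}_Ih)^2\le BL^2\int_Idx\le B\int_IW\,dx .
$$
Lemma A1 and (A1) then give
$$
\sum_{I\ \rm good}n_I\sup_Ih^2\le C\mathcal E(h)+CB\int W\,dx\le CB^2G(x).
$$
By Lemma A6(i), every interval has an endpoint $t$ that is zero or lies in a good cell. Its contribution to $|h|_n^2$ is at most $N_v\{3h(t)^2+2(\Delta_vh)^2\}$. Summing, and using (b) and (A1), gives $|h|_n^2\le CB^2G(x)$. ∎

*Proof of Theorem 2.* Let $y=A(x)$ and $h=y-x$. Optimality in (2) gives $\dot l_n(x;h)\ge\|h\|_x^2$. We have $\Delta_vh\ge-\Delta_vx$, and $\log(1+u)\ge u-3u^2/4$ for $u\ge-1/3$. Hence
$$
l_n(x+h/3)-l_n(x)\ge\tfrac13\dot l_n(x;h)-\tfrac16\|h\|_x^2\ge\tfrac16\dot l_n(x;h).
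$$
Since also $x+h/3\ge2x/3$, the step $1/3$ is admissible. The display further shows that $\|y-x\|_x^2\le6G(x)$.

Choose a constant $b\ge\max(1,2/c_0)$ that, with probability at least $1-\eta/2$, exceeds each of $b_n/\theta$, $\hat\Lambda(\tau)$, $x_0(\tau)$ and $1/x_0(t_*)$. We work on this event, discarding further events whose probability tends to zero. By concavity, Lemma A3(i), (b), (A2) and Lemma A2,
$$
G(x_0)\le\dot l_n(x_0;\hat\Lambda-x_0)\le Cbn^{1/2}\|\hat\Lambda-x_0\|_*=o_p(n).
$$

We claim that every iterate $x$ satisfies
$$
x(\tau)\le b,\qquad x(t_*)\ge1/b,\qquad G(x)\le G(x_0). \tag{A8}
$$
Suppose that $x$ does. By (A1) and (A4),
$$
n\,d(x,\hat\Lambda)^2\le Cb^2\{G(x)+L^2\}. \tag{A9}
$$
Thus $d(x,\Lambda_0)\le\delta$ and $\|y-x\|_x^2\le\delta n$, uniformly over such $x$, and Lemma A3 applies. Part (ii) gives $x^+(\tau)\le b$. If $x(t_*)\le1/b_n$, part (iii) gives $x^+(t_*)\ge x(t_*)$. Otherwise (3) gives $x^+(t_*)\ge\theta/b_n\ge1/b$. The likelihood does not decrease, so (A8) follows by induction.

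Every iterate therefore has $\Delta_vx\ge1/b$ at event visits. Theorem 1 gives $\|\hat\Lambda-x\|_x^2\le QG(x)$, with $Q=Cb^4\ge1$. Compare $y$ in (2) with $x+(\hat\Lambda-x)/Q$. By concavity,
$$
\dot l_n(x;y-x)\ge\frac{G(x)}Q-\frac{\|\hat\Lambda-x\|_x^2}{2Q^2}\ge\frac{G(x)}{2Q}.
$$
The first assertion follows from (3), with $\kappa=\theta/(2Q)$. The second follows because $\sup|x_k-\hat\Lambda|^2\le|x_k-\hat\Lambda|_n^2\le Cb^2G(x_k)$ and $G(x_0)=o_p(n)$. ∎

*Proof of Theorem 3.* One minus the ratio in (6) has numerator $E\sum_j\{h(T_j)-h(T_{j-1})\}^2/D_j$. By the Cauchy–Schwarz inequality, each $h(T_i)^2$ is at most $\Lambda_0(\tau)$ times the sum inside this expectation. This gives the lower bound in (7). Taking $h=\Lambda_0$ gives the upper bound.

*Step 1: the local factor for fixed data.* Write $\|\cdot\|=\|\cdot\|_{\hat\Lambda}$ and $w_v=N_v/(\Delta_v\hat\Lambda)^2$, and put
$$
\mathcal A(h,z)=\sum_vw_v\{h(t_v)z(t_v^-)+h(t_v^-)z(t_v)\}.
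$$
Let $\mathcal K$ be the cone of step functions that vanish at $0$, jump only at those $s_j$ with $W(s_j)=0$, and have negative jumps only where $\hat\Lambda$ jumps. Let $\Phi(h)$ maximise $\mathcal A(h,z)-\|z\|^2/2$ over $z\in\mathcal K$. This is a linear map followed by projection onto a cone. It is therefore Lipschitz and positively homogeneous, with
$$
\|\Phi(h)\|=\sup_{z\in\mathcal K,\,\|z\|\le1}\mathcal A(h,z),\qquad \mathcal A\{h,\Phi(h)\}=\|\Phi(h)\|^2. \tag{A10}
$$

The solution of (2) and its multipliers are continuous in $x$. For $x=\hat\Lambda+h$ near $\hat\Lambda$, constraints with $W(s_j)>0$ thus stay binding, and those slack at $\hat\Lambda$ stay slack. Hence $A(x)-\hat\Lambda$ maximises $\dot l_n(x;z)+\langle h,z\rangle_x-\|z\|_x^2/2$ over $z\in\mathcal K$. Since $\dot l_n(\hat\Lambda;\cdot)=0$ on $\mathcal K$, expansion of this strongly concave problem gives
$$
A(\hat\Lambda+h)-\hat\Lambda=\Phi(h)+O(\|h\|^2).
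$$
The remainder may depend on the data.

Let $r_n$ be the maximum of $\|\Phi(h)\|$ over unit vectors $h\in\mathcal K$, and suppose $r_n<1$. The expansion gives local convergence and $\rho_n\le r_n$.

For the converse we may assume $r_n>0$. By (A10) and the symmetry of $\mathcal A$,
$$
\|\Phi\{\Phi(h)\}\|\,\|h\|\ge\|\Phi(h)\|^2\qquad(h\in\mathcal K).
$$
With $h_k=x_k-\hat\Lambda$, the ratios $q_k=\|h_{k+1}\|/\|h_k\|$ therefore satisfy $q_{k+1}\ge q_k-O(\|h_k\|)/q_k$. Take $h_0$ to be $\varepsilon$ times a maximising unit vector. Then $q_0=r_n+O(\varepsilon)$ and $\sum\|h_k\|=O(\varepsilon)$, so $q_k\ge r_n-O(\varepsilon)$ for all $k$. Thus $\rho_n=r_n$, and it remains to prove that $r_n\to\rho$ in probability.

*Step 2: lower bound.* Put $w_v^0=N_v/(\Delta_v\Lambda_0)^2$ and $\tilde w_v=N_v/\max(\Delta_v\hat\Lambda,c_0/2)^2$. By Lemma A3(i), $\tilde w_v=w_v$ except at first visits with $\hat\Lambda(t_v)<c_0/2$. By Lemma A2,
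$$
\sum_v|\tilde w_v-w_v^0|=o_p(n). \tag{A11}
$$
Let $f$ be bounded, Lipschitz and zero on $[0,c_0/2]$. Then $h=f\circ\hat\Lambda\in\mathcal K$. By (A11), Lemma A2 and the law of large numbers, $\mathcal A(h,h)/\|h\|^2$ tends in probability to the ratio in (6) at $f\circ\Lambda_0$. These functions are dense in $L_2(\mu)$, because $\Lambda_0$ is continuous, strictly increasing and at least $c_0$ on $[\sigma,\tau]$. Hence $r_n\ge\rho-o_p(1)$.

*Step 3: upper bound.* Any $h\in\mathcal K$ is constant on good cells. Let $\bar h$ equal $h$ on good cells and zero elsewhere. By (b) and Lemma A2,
$$
n\int\bar h^2d\mu\le C|h|_n^2\le O_p(1)\|h\|^2. \tag{A12}
$$
All remainders below are uniform over $h,z\in\mathcal K$.

First visits contribute nothing to $\mathcal A$, and all other visits have $w_v\le CN_v$. By Lemmas A4 and A6, the total count on intervals joining a good cell $I$ to bad cells is $o(n_I)$, uniformly in $I$. No interval joins two bad cells. The Cauchy–Schwarz inequality and (A12) give
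$$
\mathcal A(h,z)=\mathcal A(\bar h,\bar z)+o_p(1)\|h\|\|z\|.
$$

Let $\mathcal A^0$ be $\mathcal A$ with weights $w_v^0$, and let $\mathcal A_\infty=n^{-1}E\mathcal A^0$. By Condition 2, $\mathcal A_\infty$ has a bounded, symmetric and nonnegative kernel $\psi$ with respect to $\mu\times\mu$. We claim that $n^{-1}\mathcal A^0-\mathcal A_\infty$ has norm $o_p(1)$ on the functions in $L_2(\mu)$ that are constant on cells.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centred symmetric $q\times q$ matrices with operator norms $\|Y_i\|_{\rm op}\le R$ and $\|\sum EY_i^2\|_{\rm op}\le s^2$, it states that
$$
\mathrm{pr}\Big(\Big\|\sum Y_i\Big\|_{\rm op}\ge u\Big)\le2q\exp\{-u^2/(2s^2+2Ru/3)\}.
$$
Truncate the counts at $L$, which has a negligible effect by Condition 4. In the basis $\mu(I)^{-1/2}1_I$, an interval joining $I$ and $I'$ contributes a matrix with two entries equal to $w_v^0/(n_In_{I'})^{1/2}$. The square of this matrix is diagonal, and a subject contributes at most $M_0$ such matrices. We may thus take $R=C/L$, $s^2=C/L^2$ and $q\le n$, which proves the claim.

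Let $Z$ be the union of the cells on which $\sup|\hat\Lambda-\Lambda_0|>n^{-1/4}$. Lemma A2 gives $\mu(Z)=o_p(1)$. Apart from first visits, $|w_v-w_v^0|\le Cw_v^0$. The constant improves to $Cn^{-1/4}$ if neither endpoint lies in $Z$. Hence
$$
|(\mathcal A-\mathcal A^0)(\bar h,\bar z)|\le C\big\{n^{-1/4}\mathcal A^0(|\bar h|,|\bar z|)+\mathcal A^0(|\bar h|1_Z,|\bar z|)+\mathcal A^0(|\bar h|,|\bar z|1_Z)\big\}.
$$
By the claim, the boundedness of $\psi$ and (A12), we conclude that
$$
\mathcal A(h,z)=n\mathcal A_\infty(\bar h,\bar z)+o_p(1)\|h\|\|z\|. \tag{A13}
$$

Write the denominator of (6) as $\int h^2a\,d\mu$, where $c\le a\le C$. On each cell $I$, let $a_n$ equal $n_I^{-1}$ times the sum of $\tilde w_v$ over the intervals with an endpoint in $I$. Then $\|h\|^2\ge n\int\bar h^2a_n\,d\mu$, and $1/\inf a_n=O_p(1)$ by (b).

Moreover, $\int|a_n-a|\,d\mu=o_p(1)$. Indeed, (A11) allows us to replace $\tilde w_v$ by $w_v^0$. The resulting value on $I$ has variance at most $C/n_I$, and its mean is the average of $a$ over $I$. These averages converge to $a$ in $L_1(\mu)$, since the cell diameters tend to zero.

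It follows that $\psi(s,t)\{a_n(s)a_n(t)\}^{-1/2}$ converges in probability, in Hilbert–Schmidt norm, to $\psi(s,t)\{a(s)a(t)\}^{-1/2}$. The limit is symmetric and nonnegative, so its operator norm is $\rho$. By (A10) and (A13), $r_n\le\rho+o_p(1)$. ∎

*Proof of Corollary 1.* Let $\tilde\Lambda$ be the isotonic regression. The max–min formula gives $\tilde\Lambda(\tau)\le M_0\bar N$. It also bounds $\tilde\Lambda(t_*)$ below by the minimum over $t\ge t_*$ of the proportion of event visits among the visits up to $t$. Each such proportion is positive. By Hoeffding's inequality across subjects, the proportion among the first $k$ visits falls below a suitable positive constant with probability at most $e^{-ck}$. Hence $1/\tilde\Lambda(t_*)=O_p(1)$.

With $h=\tilde\Lambda-\Lambda_0$, the least squares inequality gives $\sum h(t_v)^2\le\sum\tilde\xi_vh(t_v)$, where $\tilde\xi_v$ is the centred cumulative count. Property (c), and so (A3), holds for $\tilde\xi_v$ as well. Thus $\sum h(t_v)^2\le L^Cn^{1/3}$, and (A2) gives $\|x_0-\Lambda_0\|_*^2\le L^Cn^{1/3}$. This proves (5), and the operation count follows from Theorem 2.

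Finally, with $h=\hat\Lambda-x_0$,
$$
G(x_0)\le\sum_v\xi_vh(t_v)+\sum_vN_v\Big(\frac1{\Delta_vx_0}-\frac1{\Delta_v\Lambda_0}\Big)\Delta_vh=O_p(L^Cn^{1/3}),
$$
by (A3) and the Cauchy–Schwarz inequality. Theorem 2 and (A9) give the last assertion. ∎

*Proof of Corollary 2.* Treat $\tau^+$ as an additional strip and cell. The augmented data satisfy Conditions 1 and 3–5. For Condition 5 at an inspection, note that $R_jR_{j+1}=0$, so the variance is at least $2$. At the closing visit the variance is $1/D-1\ge c_0$, where $D\le1-c_0$ is the last increment. Condition 2 holds except that the support has the isolated point $\tau^+$.

The equation $\dot l_n(\hat\Lambda;\hat\Lambda)=0$ forces $\hat\Lambda(\tau^+)=1$. So $\hat\Lambda$ is the interval-censoring estimator. The upper bounds in Lemmas A2 and A3(ii) are now automatic.

The isolated point affects only the lower bounds in Lemma A3. Inequalities (A5) still hold on $[\sigma,\tau]$, and give (i) for intervals between two inspections. They give the same bound for closing intervals that start before $\sigma+\gamma'$, so the proof of (iii) is unchanged. As functions of the values at the $s_j$, the restricted likelihood and algorithm are invariant under reversing time and replacing $x$ by $1-x$. Thus (iii) also holds for $1-x(t^*)$, which bounds below every closing increment that contains an event. This restores (A6) and the induction (A8). The same reversal handles the starting value.

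The remaining arguments apply as written. In the proof of Theorem 3, functions in $\mathcal K$ now vanish at $\tau^+$, closing intervals are treated like first intervals, and $f$ is also taken to vanish near $1$. ∎
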